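\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{mathpazo}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\rG}{\mathrm{G}}
\newcommand{\rP}{\mathrm{P}}

\begin{document}

\title{On the visibility of spectral chaos in random free fermions\\
{\large Sharp bounds for a single quench}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the random free fermion model, replacing the Gaussian Orthogonal Ensemble levels by independent levels of the same average density changes averaged single-particle observables only at order $1/N$. We determine how far this insensitivity extends to many particles. For $n\le N/2$ fermions on $N$ sites, let $D$ be the largest change in an ensemble-averaged probability after one uninterrupted evolution, over all initial states and measurements chosen independently of the sample. We prove $D\le Cn/N$ at all times. For large $N$ we prove a matching lower bound at every fixed nonzero scaled time. If moreover the relaxation envelope is nonzero at that time and $n\to\infty$, then $D$ is asymptotic to the total variation distance between two explicit Gaussian laws. At such times and at finite filling, a change of order one already appears in the counting statistics of a domain wall. The proofs rest on an exact reduction of $D$ to the distribution of one pseudospin. They also show that, for an arbitrary spectrum, the single-particle form factor determines the Haar-averaged $n$-particle evolution up to $O(n/N)$ in diamond norm.
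\end{abstract}

\section{Introduction}
\label{sec:intro}

A random-matrix Hamiltonian has both random eigenvectors and correlated eigenvalues, and it is natural to ask which of the two can be seen in the dynamics. Mag\'an and Wu \cite{MaganWu} call these features eigenbasis chaos and spectral chaos. To separate them they compare a Hamiltonian with its \emph{Poissonian partner}, which has the same eigenvectors and average level density but independent levels. They argue that low-point correlation functions of the two agree until very late times.

Guo and Huang \cite{GuoHuang} made this comparison explicit for the random free fermions of Mag\'an \cite{Magan}, whose $N\times N$ hopping matrix belongs to the Gaussian Orthogonal Ensemble (GOE). Building on Weidenm\"uller \cite{Weidenmuller}, they found that single-particle observables relax along the same envelope in both ensembles. Level correlations leave only a correction of order $1/N$, which emerges once the envelope has decayed.

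How far can this statement be extended? Known results point in two directions. Gu, Quek, Yelin, Eisert and Leone \cite{Gu} proved that the Gaussian Unitary Ensemble cannot be told from an ensemble with independent levels by any experiment whose resources are polylogarithmic in the matrix dimension. Their experiments may be adaptive, but for a hopping matrix the statement covers only polylogarithmically many particles. On the other hand, the many-body spectral form factor of free fermions depends strongly on the single-particle level statistics \cite{Liao,Winer,Flynn}. Once normalized, however, that form factor is a single probability, typically exponentially small. It does not tell us whether any probability changes appreciably.

In this paper we answer the question for a single quench. We prepare $n\le N/2$ fermions in any state, possibly entangled with a reference system, evolve for a time $t$, and make any measurement. Neither the state nor the measurement may depend on the sample. Let $D$ be the largest possible difference between the averaged probabilities of an outcome in the two ensembles, and let $f=n/N$ be the filling.

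\emph{Main result I: the separation holds up to an error of the order of the filling.} There is an absolute constant $C$ such that $D\le Cf$ for all $N$, $n$ and $t$ (Theorem~\ref{thm:upper}). Spectral chaos is therefore invisible in a single quench whenever $n=o(N)$. This is far beyond the scale $n\sim\sqrt N$ at which a random set of $n$ orbitals starts to contain neighbouring levels. The bound comes from a fact about arbitrary spectra: up to $O(f)$, the Haar-averaged evolution dephases the particles independently, with a probability set by the single-particle form factor.

\emph{Main result II: this error cannot be improved.} At each fixed scaled time $s\neq0$ one has $D\ge c(s)f$ for all large $N$ and all $n\le N/2$ (Corollary~\ref{cor:sharp}). If in addition $g(s)=2J_1(s)/s$ is nonzero and $n\to\infty$, then (Theorem~\ref{thm:limit})
\begin{equation}
D=(1+o(1))\,\Delta\bigl(4f(1-f)\kappa\bigr),\qquad
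\kappa=\frac{1+g(2s)-2g(s)^2}{2\,(1-g(s)^2)} .
\label{eq:main}
\end{equation}
Here $\Delta(\varepsilon)$ is the total variation distance between centred Gaussians of variances $1$ and $1-\varepsilon$. At finite filling, level correlations thus act at leading order, and they do so during the relaxation itself. We exhibit such an effect with a product initial state and a measurement of site occupations (Proposition~\ref{prop:wall}).

The classical counterpart of our upper bound is the comparison of a randomly permuted population with independent draws from it. We take from Han and Niles-Weed \cite{Han} the idea of a centred expansion and their inequality for elementary symmetric polynomials; see also Roos \cite{Roos}. What we add is a trace-norm estimate for coherent states of many fermions, which produces the factor $f$, and the evaluation of the whole expansion. We also prove the time-uniform bound on the GOE form factor that the argument needs.

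Section~\ref{sec:model} fixes the model. Section~\ref{sec:reduction} reduces $D$ to a classical distance. Sections~\ref{sec:upper} and \ref{sec:lower} prove the two main results, and Sec.~\ref{sec:conclusion} concludes. The appendices contain the random-matrix estimates and a local limit theorem.

\section{Random free fermions and their Poissonian partner}
\label{sec:model}

We use the Hamiltonian of \cite{Magan,GuoHuang}, with $\hbar=1$:
\begin{equation}
H=\sum_{i,i'=1}^N c_i^\dagger(\alpha\delta_{ii'}+\eta V_{ii'})c_{i'}
=\sum_{a=1}^N(\alpha+\eta\epsilon_a)\,d_a^\dagger d_a .
\end{equation}
The real symmetric matrix $V$ has density proportional to $e^{-\Tr V^2/4}$. Its eigenvector matrix is Haar distributed on $O(N)$ and independent of the levels $\epsilon_a$. In the Poissonian partner the levels are instead drawn independently from the exact average level density of $V$. Averages in the two ensembles are written $\langle\cdot\rangle_\rG$ and $\langle\cdot\rangle_\rP$. We always label the levels in uniformly random order, which does not change the law of $H$.

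The scaled time is $s=t/\tau_\lambda$, with $\tau_\lambda=1/(2\eta\sqrt N)$. Put
\begin{equation}
z_a=e^{-is\epsilon_a/(2\sqrt N)},\qquad F=\frac1N\sum_a z_a,\qquad S_1=|F|^2,
\end{equation}
so that $S_1$ is the single-particle spectral form factor. The mean $w_N=\langle F\rangle_\rG=\langle F\rangle_\rP$ is real, and we write $x_N=w_N^2$.

The $n$-particle sector has dimension $\Omega=\binom Nn$. Its eigenstates $|\cA\rangle$ are labelled by the $n$-element sets of occupied orbitals. Up to a global phase, $e^{-iHt}$ multiplies $|\cA\rangle$ by $z^\cA=\prod_{a\in\cA}z_a$. We assume $1\le n\le N/2$ throughout; the other sectors follow by particle--hole symmetry.

Let $\Phi_\rG$ and $\Phi_\rP$ be the averaged evolutions $\rho\mapsto\langle e^{-iHt}\rho\, e^{iHt}\rangle$ on this sector. The quantity we study is
\begin{equation}
D=\tfrac12\|\Phi_\rG-\Phi_\rP\|_\diamond
=\sup_{\rho,\ 0\le A\le1}\Bigl|\bigl\langle\Tr(A\rho(t))\bigr\rangle_\rG-\bigl\langle\Tr(A\rho(t))\bigr\rangle_\rP\Bigr| ,
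\end{equation}
where the nonrandom state $\rho$ and observable $A$ may involve a reference system that does not evolve.

Besides the semicircle law, we need the following facts about the GOE. They are proved in Appendix~\ref{app:goe}. For complex variables, $\Var X=\langle|X-\langle X\rangle|^2\rangle$.

\begin{lemma}
\label{lem:goe}
\emph{(i)} $\Var_\rG F\le s^2/(2N^2)$, and $w_N=g(s)+O(1/N)$ at fixed $s$.

\emph{(ii)} There are absolute constants $C,N_0$ such that $N\Var_\rG F\le C(1-x_N)$ for all $s$ and all $N\ge N_0$.
\end{lemma}

\section{Exact reduction to a pseudospin distribution}
\label{sec:reduction}

For any random spectrum labelled in random order, define the moments
\begin{equation}
m_d=\langle z_1\cdots z_d\,\bar z_{d+1}\cdots\bar z_{2d}\rangle,\qquad 0\le d\le n .
\end{equation}
At fixed eigenvectors, the average over the spectrum multiplies the matrix element $\rho_{\cA\cB}$ by
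\begin{equation}
M(\cA,\cB)=\bigl\langle z^\cA\,\overline{z^\cB}\bigr\rangle=m_{|\cA\setminus\cB|}.
\label{eq:M}
\end{equation}
For independent levels $m=\ee(x)$, where $x=|\langle F\rangle|^2$ and $\ee(x)=(1,x,\dots,x^n)$.

Matrices of the form \eqref{eq:M} make up the algebra of the Johnson scheme \cite[Sec.~9.1]{BCN}. Let $\mathsf A_d$ be the indicator matrix of $|\cA\setminus\cB|=d$. The matrix $Y=n+\mathsf A_1$ has the distinct eigenvalues and multiplicities
\begin{equation}
y_j=(n-j)(N-n-j+1),\qquad \omega_j=\binom Nj-\binom N{j-1},\qquad 0\le j\le n,
\end{equation}
and every $M$ is a linear combination of its eigenprojections $\Pi_j$. If a set $\cA$ is read as a configuration of $N$ spins $\frac12$, then $\Pi_j$ projects onto total spin $N/2-j$. For arbitrary $m\in\mathbb C^{n+1}$ define
\begin{equation}
p_j[m]=\frac{\Tr(\Pi_jM)}{\Omega},\qquad
\|m\|=\sum_j|p_j[m]|=\frac{\|M\|_1}{\Omega},
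\label{eq:norm}
\end{equation}
where $\|M\|_1$ is the trace norm. If $m$ comes from a spectrum, $p[m]$ is a probability distribution and $\|m\|=1$.

\begin{theorem}[Exact distance]
\label{thm:reduction}
Consider two ensembles with Haar eigenvectors independent of the levels, with moments $m,m'$ and averaged evolutions $\Phi,\Phi'$. Then $\|\Phi-\Phi'\|_\diamond=\|m-m'\|$. In particular, $D=\frac12\|m^\rG-\ee(x_N)\|$.
\end{theorem}

\begin{proof}
By permutation symmetry, $M_j=\Omega\Pi_j/\omega_j$ is a positive semidefinite matrix with unit diagonal. Entrywise multiplication by $M_j$ is therefore a quantum channel. Since $M=\sum_jp_j[m]M_j$, the triangle inequality gives the upper bound at fixed eigenvectors. Averaging over the eigenvectors preserves it.

For the lower bound, let $E_{ii'}=c_i^\dagger c_{i'}$ and consider the map
\[
\mathcal Y(X)=\sum_{i,i'}E_{ii'}XE_{ii'}^\dagger
\]
on operators of the $n$-particle sector. It is self-adjoint for the Hilbert--Schmidt product and does not depend on the choice of one-particle basis. Evaluating it in the eigenbasis gives $\mathcal Y(|\cA\rangle\langle\cA|)=\sum_\cB Y(\cB,\cA)|\cB\rangle\langle\cB|$, since the fermionic signs occur twice.

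Start from a maximally entangled state of the sector and a copy of it. The evolved state is the vectorization of $\Omega^{-1/2}\sum_\cA z^\cA|\cA\rangle\langle\cA|$, and $\mathcal Y$ becomes a nonrandom observable. Measuring it gives $y_j$ with averaged probability $p_j[m]$ in one ensemble and $p_j[m']$ in the other.
\end{proof}

The argument follows the familiar one for Pauli channels \cite{Sacchi}. The pseudospin is an instance of the duality between one-particle rotations and rotations of copies; see, e.g., \cite{Braccia}.

\begin{remark}
The probability $p_0=\langle|\Tr e^{-iHt}|^2\rangle/\Omega^2$ is the normalized many-body form factor of the sector. Notice also that the proof never uses the law of the eigenvectors. Thus $D$ has the same value for any fixed eigenbasis, provided the levels are assigned to it in random order.
\end{remark}

\section{Insensitivity to level statistics at low filling}
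\label{sec:upper}

The Poissonian evolution has a simple meaning. By the binomial theorem,
\begin{equation}
x^{|\cA\setminus\cB|}=\sum_{R\subset\cA\cap\cB}x^{n-|R|}(1-x)^{|R|}.
\label{eq:binomial}
\end{equation}
For $0\le x\le1$, the moments $\ee(x)$ therefore describe a channel in which each particle, independently with probability $1-x$, has its orbital measured. Let $\mathcal D_x$ be the Haar average of this channel.

\begin{theorem}[Uniform upper bound]
\label{thm:upper}
There is an absolute constant $C$ such that the following hold for all $N$, all $1\le n\le N/2$ and all times.
\begin{enumerate}
\item[(a)] For any fixed spectrum, the Haar-averaged evolution $\Phi$ satisfies $\|\Phi-\mathcal D_{S_1}\|_\diamond\le Cf$.
\item[(b)] For any random spectrum independent of the eigenvectors, with $x=|\langle F\rangle|^2<1$,
\[
\|\Phi-\mathcal D_x\|_\diamond\le Cf\Bigl(1+\frac{N\Var F}{1-x}\Bigr).
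\]
\item[(c)] For the GOE and its Poissonian partner, $D\le Cf$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:reduction} it suffices to work with the norm \eqref{eq:norm}.

\paragraph{Complex dephasing strength.}
The matrix $\sum_{|R|=r}\mathbf 1_{R\subset\cA}\mathbf 1_{R\subset\cB}$ is positive semidefinite, with diagonal entries $\binom nr$. Hence \eqref{eq:binomial} gives, for every complex $x$,
\[
\|\ee(x)\|\le(|x|+|1-x|)^n .
\]
Let $0\le w<1$ and $v=1-w^2$, and take $x=(w+\mu)(w+\mu')$ with $|\mu|,|\mu'|\le r$. The function $\phi(y)=|y|-\re y$ is subadditive and satisfies $\phi(yy')\le\frac12|y-\bar y'|^2$. It follows that
\[
\phi(x)\le2r^2,\qquad v\,\phi\bigl(v-w(\mu+\mu')\bigr)\le2r^2,\qquad \phi(-\mu\mu')\le2r^2 .
\]
Thus $|x|+|1-x|=1+\phi(x)+\phi(1-x)\le1+6r^2/v$, and
\begin{equation}
\bigl\|\ee\bigl((w+\mu)(w+\mu')\bigr)\bigr\|\le e^{6nr^2/v}.
\label{eq:entire}
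\end{equation}
The absence of a term linear in $r$ is the essential point. Expand
\begin{equation}
\ee\bigl((w+\mu)(w+\mu')\bigr)=\sum_{k,k'=0}^n\Psi_{kk'}\,\mu^k\mu'^{k'},\qquad
(\Psi_{kk'})_d=\binom dk\binom d{k'}w^{2d-k-k'} ,
\label{eq:Psi}
\end{equation}
and write $\ell=k+k'$ from now on. For $\ell\ge1$, Cauchy's estimate with $r^2=\ell v/(12n)$ yields
\begin{equation}
\|\Psi_{kk'}\|\le\Bigl(\frac{12en}{\ell v}\Bigr)^{\ell/2}.
\label{eq:Psibound}
\end{equation}

\paragraph{Fixed spectrum.}
A common phase of the $z_a$ is irrelevant, so assume $F=w\ge0$. If $w=1$, then $m=\ee(1)$ and there is nothing to prove. Otherwise put $\xi_a=z_a-w$, so that $\sum_a\xi_a=0$ and $\sum_a|\xi_a|^2=Nv$. Let $c_{kk'}$ be the average of $\xi_1\cdots\xi_k\bar\xi_{k+1}\cdots\bar\xi_\ell$ over the labellings. Then
\begin{equation}
m=\ee(S_1)+\sum_{\ell=2}^{2n}T_\ell,\qquad T_\ell=\sum_{k+k'=\ell}c_{kk'}\Psi_{kk'},
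\label{eq:expansion}
\end{equation}
because $c_{10}=c_{01}=0$. The coefficients have the generating function
\begin{equation}
\prod_a(1+u\xi_a+u'\bar\xi_a)=\sum_{\ell}\binom N\ell Q_\ell(u,u'),\qquad
Q_\ell=\sum_{k+k'=\ell}\binom\ell k c_{kk'}u^ku'^{k'} .
\label{eq:gen}
\end{equation}
With $W(u,u')=N^{-1}\sum_a|u\xi_a+u'\bar\xi_a|^2$, the inequality of \cite{Han} reads
\begin{equation}
\binom N\ell|Q_\ell(u,u')|^2\le3\sqrt\ell\;W(u,u')^\ell,\qquad 1\le\ell\le N.
\label{eq:maclaurin}
\end{equation}
We recall the short proof. Replace $(u,u')$ by $(\zeta u,\zeta u')$ in \eqref{eq:gen}. Since $\sum_a\xi_a=0$, the inequality of arithmetic and geometric means bounds the squared modulus of the product by $(1+|\zeta|^2W)^N$. Cauchy's estimate, optimized over $|\zeta|$, gives
\[
\binom N\ell^2|Q_\ell|^2\le W^\ell\frac{N^N}{\ell^\ell(N-\ell)^{N-\ell}},
\]
and the last fraction is at most $3\sqrt\ell\binom N\ell$ by Stirling's formula.

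For $|u|=|u'|=1$ we have $W\le4v$. Using $\binom N\ell\ge(N/\ell)^\ell$ and extracting a coefficient of $Q_\ell$, we obtain
\begin{equation}
|c_{kk'}|\le\sqrt3\,\ell^{1/4}\Bigl(\frac{4\ell v}N\Bigr)^{\ell/2}.
\label{eq:cbound}
\end{equation}
The powers of $\ell v$ cancel between \eqref{eq:Psibound} and \eqref{eq:cbound}. Hence, with an absolute constant $C_0$,
\begin{equation}
\|T_\ell\|\le\sqrt3\,(\ell+1)\ell^{1/4}(48ef)^{\ell/2}\le(C_0f)^{\ell/2}.
\label{eq:Tbound}
\end{equation}
If $C_0f\le\frac14$, the sum over $\ell\ge2$ is at most $2C_0f$. Otherwise $\|m-\ee(S_1)\|\le2\le8C_0f$. This proves (a).

\paragraph{Random spectrum.}
Now choose the phase so that $\langle F\rangle=w\ge0$. Put $v=1-w^2$, $\mu=F-w$ and $\beta=n|\mu|^2/v$. We claim that
\[
\bigl\|\ee(S_1)-\ee(w^2)-\Psi_{10}\mu-\Psi_{01}\bar\mu\bigr\|\le C\beta .
\]
For $\beta\le1$ this follows by summing \eqref{eq:Psibound} over $\ell\ge2$. For $\beta>1$ the left side is at most $2+2\sqrt{12e\beta}$. The linear terms have mean zero, so
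\begin{equation}
\bigl\|\langle\ee(S_1)\rangle-\ee(w^2)\bigr\|\le\frac{Cn\Var F}{v}.
\label{eq:avg}
\end{equation}
Together with (a), this proves (b). Part (c) follows from Lemma~\ref{lem:goe}(ii); the cases $s=0$ and $N<N_0$ are trivial.
\end{proof}

\begin{remark}
The normalized $r$-body reduced density matrix of any $n$-particle state evolves under the $r$-particle channel. At every filling, its averages in the two ensembles therefore differ by at most $Cr/N$ in trace distance, uniformly in time. The case $r=1$ recovers the order $1/N$ found in \cite{GuoHuang}.
\end{remark}

\section{Sharpness and the breakdown at finite filling}
\label{sec:lower}

\subsection{Exact asymptotics during relaxation}

Let $u$ have the semicircle law on $[-1,1]$, and write $g=g(s)$. The variances of $\cos su$ and $\sin su$ are $\kappa(1-g^2)$ and $(1-\kappa)(1-g^2)$, with $\kappa$ as in \eqref{eq:main}. In particular $0<\kappa<1$ for $s\ne0$.

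\begin{theorem}[Asymptotic distance]
\label{thm:limit}
Fix $s\neq0$ with $g(s)\ne0$. Along any sequence with $n\to\infty$ and $n\le N/2$,
\[
D=(1+o(1))\,\Delta\bigl(4f(1-f)\kappa\bigr).
\]
If also $f\to0$, then $D\sim4\kappa f/\sqrt{2\pi e}$.
\end{theorem}

For large $s$ the parameter $\kappa$ is close to $\frac12$. The limiting distance at half filling is then close to $\Delta(\frac12)\approx0.166$.

We need the shape of the Poissonian pseudospin distribution. For $0<x<1$ define $\nu$, $\theta\in(0,f)$ and $\sigma$ by
\begin{equation}
\nu=Nf(1-f),\qquad \theta(1-\theta)=f(1-f)(1-x),\qquad \sigma^2=\frac{\nu x(1-x)}{(1-2\theta)^2}.
\label{eq:theta}
\end{equation}
Note that $n/2\le\nu\le n$ and $(1-2\theta)^2\ge x$. Let $I_xm$ be the step function equal to $\sigma p_j[m]$ on the interval $[\,j-N\theta,\ j+1-N\theta)/\sigma$, for $0\le j\le n$, and zero elsewhere. Then $I_x$ is an isometry from the norm \eqref{eq:norm} into $L^1(\mathbb R)$. Let $\gamma$ be the standard Gaussian density.

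\begin{lemma}
\label{lem:llt}
If $n\to\infty$, $n\le N/2$, and $x$ stays in a compact subset of $(0,1)$, then $I_x\ee(x)\to\gamma$ in $L^1$.
\end{lemma}

The proof is in Appendix~\ref{app:llt}.

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Passing to a subsequence, assume $f\to f_*\in[0,\frac12]$. Write $I=I_{x_N}$. We first consider a deterministic sequence of spectra with
\begin{equation}
\sqrt n\,(F-w_N)\to0,\qquad \frac1N\sum_az_a^2\to g(2s),
\label{eq:good}
\end{equation}
and use the expansion \eqref{eq:expansion} with $w=|F|$. Then
\begin{equation}
v\to v_*=1-g^2,\qquad \frac1N\sum_a(\re\xi_a)^2\to\kappa v_*,\qquad \frac1N\sum_a\xi_a^2\to(2\kappa-1)v_* .
\label{eq:ximoments}
\end{equation}

\paragraph{Limit of each term.}
Consider the entire $L^1$-valued functions
\[
G_N(h)=I\ee\bigl(x_N+h\sqrt{x_N(1-x_N)/\nu}\,\bigr).
\]
By \eqref{eq:entire}, $\|G_N(h)\|_1\le e^{12|h|^2}$. From \eqref{eq:theta} we have $N\,d\theta/dx=-\nu/(1-2\theta)$. For real $h$, the shift of $x$ thus moves the centre $N\theta$ by $-(h+o(1))\sigma$ and multiplies $\sigma$ by $1+o(1)$. Lemma~\ref{lem:llt} gives $G_N(h)\to\gamma(\cdot+h)$ for real $h$. By Vitali's theorem the convergence is locally uniform on $\mathbb C$.

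Using \eqref{eq:good}, we conclude that locally uniformly in $\mu,\mu'$,
\[
I\ee\Bigl(\bigl(w+\tfrac\mu{\sqrt n}\bigr)\bigl(w+\tfrac{\mu'}{\sqrt n}\bigr)\Bigr)\to
\gamma\Bigl(\cdot+(\mu+\mu')\sqrt{(1-f_*)/v_*}\Bigr).
\]
Comparing Taylor coefficients,
\[
n^{-\ell/2}I\Psi_{kk'}\to\Bigl(\frac{1-f_*}{v_*}\Bigr)^{\ell/2}\frac{\gamma^{(\ell)}}{k!\,k'!}\quad\text{in }L^1 .
\]
At fixed $\ell$ the numbers $N^{\ell/2}c_{kk'}$ are bounded, by \eqref{eq:cbound}. By \eqref{eq:gen}, the sum $\sum_{k+k'=\ell}N^{\ell/2}c_{kk'}/(k!\,k'!)$ has the same limit as the coefficient of $u^\ell$ in
\[
\prod_a\Bigl(1+\frac{2u\re\xi_a}{\sqrt N}\Bigr)\to e^{-2\kappa v_*u^2}.
\]
Therefore $f^{-\ell/2}IT_\ell\to0$ for odd $\ell$, while
\begin{equation}
f^{-r}IT_{2r}\to\frac{\bigl(-2(1-f_*)\kappa\bigr)^r}{r!}\,\gamma^{(2r)} .
\label{eq:termlimit}
\end{equation}

\paragraph{Summability at every filling.}
If $f_*=0$, the bound \eqref{eq:Tbound} dominates the series $\sum_{\ell\ge2} f^{-1}T_\ell$. For $f_*>0$ we need a sharper estimate. In this paragraph constants may depend on $f_*$ and $s$.

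Choose unit vectors $X_0,X_1\in\mathbb R^2$ with $X_0\cdot X_1=w$. Choose $Z_0\perp X_0$ and $Z_1\perp X_1$ with $Z_0\cdot X_1=Z_1\cdot X_0=1$, so that $|Z_0|^2=|Z_1|^2=1/v$. Let $X_\cA$ be the tensor product over all orbitals with factors $X_1$ on $\cA$ and $X_0$ elsewhere. Let $Z_\cA$ be the sum of all vectors obtained from $X_\cA$ by changing $X_1$ to $Z_1$ at $k$ positions and $X_0$ to $Z_0$ at $k'$ positions.

The summands are orthogonal. A summand has nonzero overlap with $X_\cB$ only if all changed positions lie in the symmetric difference of $\cA$ and $\cB$. Counting these gives $Z_\cA\cdot X_\cB=(\Psi_{kk'})_{|\cA\setminus\cB|}$. The trace norm of a product is at most the product of the Hilbert--Schmidt norms, so
\begin{equation}
\|\Psi_{kk'}\|^2\le\binom nk\binom{N-n}{k'}v^{-\ell}.
\label{eq:gram}
\end{equation}

Write $\Bin_{N,f}$ for the binomial probability mass function. Then
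\[
\frac{\binom nk\binom{N-n}{k'}}{\binom N\ell}
=\Bin_{\ell,f}(k)\,\frac{\Bin_{N-\ell,f}(n-k)}{\Bin_{N,f}(n)}
\le C\sqrt\ell\,\Bin_{\ell,f}(k),
\]
because the quotient is at most $C\sqrt{N/(N-\ell+1)}$ and $N\le\ell(N-\ell+1)$.

Next, let $(\zeta,\zeta')$ be uniform on the unit sphere of $\mathbb C^2$, and set $u=\sqrt f\,\zeta$ and $u'=\sqrt{1-f}\,\zeta'$. The monomials $\zeta^k\zeta'^{k'}$ are orthogonal, with mean square $k!\,k'!/(\ell+1)!$. Thus
\[
\sum_{k+k'=\ell}\Bin_{\ell,f}(k)\,|c_{kk'}|^2=(\ell+1)\,\mathbb E|Q_\ell(u,u')|^2 .
\]
As a Hermitian form in $(\zeta,\zeta')$, the function $W/v$ is positive semidefinite with trace one. By \eqref{eq:ximoments} its determinant tends to $4f_*(1-f_*)\kappa(1-\kappa)>0$. Hence $W\le\lambda v$ on the sphere, for some fixed $\lambda<1$ and all large $N$. The Cauchy--Schwarz inequality, the last three displays and \eqref{eq:maclaurin} now give
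\[
\|T_\ell\|^2\le(\ell+1)\sum_{k+k'=\ell}|c_{kk'}|^2\|\Psi_{kk'}\|^2\le C\ell^3\lambda^\ell .
\]

In both cases we may therefore sum \eqref{eq:termlimit}:
\begin{equation}
f^{-1}I\bigl(m-\ee(S_1)\bigr)\to\Gamma
=\sum_{r\ge1}f_*^{\,r-1}\frac{\bigl(-2(1-f_*)\kappa\bigr)^r}{r!}\,\gamma^{(2r)}\quad\text{in }L^1 .
\label{eq:Gamma}
\end{equation}

\paragraph{Average over the GOE.}
By Lemma~\ref{lem:goe}(i), the conditions \eqref{eq:good} hold in probability, and hence so does \eqref{eq:Gamma}. The left side of \eqref{eq:Gamma} has bounded norm by Theorem~\ref{thm:upper}(a), so its average also tends to $\Gamma$. By \eqref{eq:avg}, $\|\langle\ee(S_1)\rangle_\rG-\ee(x_N)\|=O(n/N^2)=o(f)$. Theorem~\ref{thm:reduction} now gives $D/f\to\frac12\|\Gamma\|_1$.

Finally, the norm of the Hermite polynomials gives $\|\gamma^{(2r)}\|_1\le\sqrt{(2r)!}\le2^rr!$. For $0\le\varepsilon<1$ the series $\sum_{r\ge0}(-\varepsilon/2)^r\gamma^{(2r)}/r!$ therefore converges in $L^1$. Its Fourier transform identifies the sum as the Gaussian density of variance $1-\varepsilon$. Consequently
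\[
\frac{\Delta(4f(1-f)\kappa)}f\to\frac12\|\Gamma\|_1>0 ,
\]
which proves the first claim. For $f_*=0$ we have $\Gamma=-2\kappa\gamma''$, and $\|\gamma''\|_1=4/\sqrt{2\pi e}$ gives the second.
\end{proof}

\begin{remark}
In \cite{GuoHuang} the independent levels are drawn from the limiting semicircle. This replaces $x_N$ by $g^2$. By Lemma~\ref{lem:goe}(i) and \eqref{eq:Psibound}, the change in $D$ is $O(\sqrt n/N)=o(f)$, so Theorem~\ref{thm:limit} holds with either convention.
\end{remark}

\subsection{Amplification of the correlation hole}

The late-time correction of \cite{GuoHuang} is described by a function $\mathcal F$, whose exact finite-$N$ version is
\[
\mathcal F=N\bigl(\langle S_1\rangle_\rG-\langle S_1\rangle_\rP\bigr)
=(N-1)(m_1^\rG-x_N)=N\Var_\rG F-(1-x_N).
\]

\begin{proposition}
\label{prop:hole}
For all $N$ and $1\le n\le N/2$, at every time with $\mathcal F<0$,
\[
D\ge f(1-f)^2\,\frac{\mathcal F^2}{(1+Nx_N)^2}.
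\]
\end{proposition}

So whenever the envelope $x_N$ has fallen to $O(1/N)$ and $\mathcal F$ stays below a negative constant, the hole of depth $1/N$ in $S_1$ produces an effect of order $f$.

\begin{proof}
Let $y$ be the outcome of the measurement in Theorem~\ref{thm:reduction}. Its mean is $\Tr(YM)/\Omega=n+n(N-n)m_1$. Hence
\[
\delta=\langle y\rangle_\rP-\langle y\rangle_\rG\ge n(1-f)|\mathcal F| .
\]
Counting paths of length two gives $\mathsf A_1^2=n(N-n)+(N-2)\mathsf A_1+4\mathsf A_2$, and so
\[
\langle y^2\rangle_\rP=nN+(2n+N-2)n(N-n)x_N+4\binom n2\binom{N-n}2x_N^2\le nN(1+Nx_N)^2 .
\]
For $L>0$ use the test $\min(y,L)/L\in[0,1]$. Since $0\le y-\min(y,L)\le y^2/(4L)$, we get $D\ge\delta/L-\langle y^2\rangle_\rP/(4L^2)$. The choice $L=\langle y^2\rangle_\rP/(2\delta)$ gives $D\ge\delta^2/\langle y^2\rangle_\rP$.
\end{proof}

\begin{corollary}
\label{cor:sharp}
For each fixed $s\ne0$ there is $c(s)>0$ such that $c(s)f\le D\le Cf$ for all sufficiently large $N$ and all $1\le n\le N/2$.
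\end{corollary}

\begin{proof}
By Lemma~\ref{lem:goe}(i), $\mathcal F\to-(1-g^2)<0$. If $g=0$, then $Nx_N\to0$ and Proposition~\ref{prop:hole} applies. If $g\ne0$, Theorem~\ref{thm:limit} gives the lower bound for all $n$ beyond some $n_0(s)$. For $n\le n_0(s)$, note that the entries of the matrices $M_j$ have modulus at most one. Hence $2D\ge|m_1^\rG-x_N|=|\mathcal F|/(N-1)$, which suffices.
\end{proof}

\subsection{A domain-wall example}

The optimal measurement above uses a reference system. An effect of order one can be obtained without it.

\begin{proposition}
\label{prop:wall}
Fix $s\ne0$ with $g(s)\ne0$, and let $N\to\infty$ with $f\to f_*\in(0,\frac12]$. Start from the state $c_1^\dagger\cdots c_n^\dagger|0\rangle$ and put
\[
\hat n=\sum_{i\le n}c_i^\dagger c_i,\qquad \bar n=n\bigl[f+(1-f)x_N\bigr],\qquad
A=\cos\frac{2(\hat n-\bar n)}{\sqrt n}.
\]
Then, with $\tau^2=4f_*(1-f_*)^2\kappa g^2(1-g^2)>0$,
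\[
\liminf_{N\to\infty}\Bigl[\bigl\langle\Tr(A\rho(t))\bigr\rangle_\rG-\bigl\langle\Tr(A\rho(t))\bigr\rangle_\rP\Bigr]\ge e^{-1/2}\bigl(1-e^{-2\tau^2}\bigr).
\]
\end{proposition}

\begin{proof}
Let $U=O\operatorname{diag}(z)O^{\mathsf T}$ be the one-particle evolution. Let $P$ project onto the first $n$ sites, and put $\mathsf C=PUPU^\dagger P$. In a Slater determinant, $e^{i\vartheta\hat n}$ has expectation $\det(1+(e^{i\vartheta}-1)\mathsf C)$. Expanding its logarithm at $\vartheta=2/\sqrt n$ gives
\begin{equation}
\Tr(A\rho(t))=e^{-2b}\cos2\Xi+O(n^{-1/2}),\quad
b=\frac{\Tr(\mathsf C-\mathsf C^2)}n,\quad \Xi=\frac{\Tr\mathsf C-\bar n}{\sqrt n},
\label{eq:fcs}
\end{equation}
where $0\le b\le\frac14$.

The exact Haar second moment \cite[Sec.~3.1]{GuoHuang} is
\[
\bigl\langle|U_{ii'}|^2\bigr\rangle_O=S_1\delta_{ii'}+(1-S_1)\,\frac{N+(N-2)\delta_{ii'}}{(N-1)(N+2)} .
\]
It gives $\langle\Tr\mathsf C\rangle_O=n[f+(1-f)S_1]+O(1)$. We may take $O\in SO(N)$, since the sign of a column is irrelevant. As a function of $O$, $\Tr\mathsf C$ is $4\sqrt N$-Lipschitz in the Hilbert--Schmidt norm. An $L$-Lipschitz function on $SO(N)$ has variance $O(L^2/N)$ \cite[Ch.~5]{Meckes}. Therefore
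\[
\Xi-\sqrt n\,(1-f)(S_1-x_N)\to0
\]
in probability in both ensembles. For the GOE, Lemma~\ref{lem:goe}(i) gives $\Xi\to0$. For independent levels, the central limit theorem shows that $\Xi$ tends in law to a centred Gaussian of variance $\tau^2$.

Couple the ensembles by using the same $O$ and sorting both spectra. Both empirical level distributions tend to the semicircle, so $N^{-1}\|U_\rG-U_\rP\|_{\mathrm{HS}}^2\to0$ in probability. Hence $b_\rG-b_\rP\to0$ in probability. By \eqref{eq:fcs}, the difference in the statement equals
\[
\bigl\langle e^{-2b}(1-\cos2\Xi)\bigr\rangle_\rP+o(1)\ge e^{-1/2}\bigl(1-e^{-2\tau^2}\bigr)+o(1). \qedhere
\]
\end{proof}

The example shows the mechanism. With $n$ particles one measures $S_1$ to an accuracy of order $n^{-1/2}$. Independent levels make $S_1$ fluctuate by $N^{-1/2}$, whereas the long-range rigidity of the GOE suppresses this fluctuation. The ratio of the two variances is of order $f$.

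\section{Conclusion}
\label{sec:conclusion}

For a single quench of $n\le N/2$ random free fermions, the parameter that separates eigenbasis chaos from spectral chaos is the filling. The $O(1/N)$ insensitivity of single-particle observables extends to all sample-independent states and measurements, at all times, with error $O(n/N)$. At each fixed nonzero scaled time this order is attained. At such times the GOE and its Poissonian partner become indistinguishable if and only if $n/N\to0$.

Two questions remain open here. On the Heisenberg scale we have the upper bound and the inequality of Proposition~\ref{prop:hole}, but not the exact limit of $D$. Also, our reduction uses the fact that every many-body phase is a product of single-particle phases. It would be interesting to know what replaces the filling once the fermions interact.

\appendix

\section{The GOE form factor at all times}
\label{app:goe}

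We prove Lemma~\ref{lem:goe}.

\paragraph{Short times.}
The GOE satisfies the Gaussian Poincar\'e inequality with constant $2$ in the Hilbert--Schmidt norm. The squared gradient of $F$ equals $s^2/(4N^2)$, which gives the variance bound in (i). Gaussian integration by parts gives
\[
w_N'(s)=-\frac14\int_0^s\langle F(r)F(s-r)\rangle_\rG\,dr-\frac{s}{4N}\,w_N(s).
\]
On bounded intervals the integrand is $w_N(r)w_N(s-r)+O(N^{-2})$. The limit $g$ satisfies $g'(s)=-\frac14\int_0^sg(r)g(s-r)\,dr$, so Gr\"onwall's inequality gives $w_N-g=O(1/N)$.

For $|s|\le1$, let $u=\epsilon_1/(2\sqrt N)$. Then $w_N=\langle\cos su\rangle\ge1-\frac12\langle u^2\rangle\ge0$. For large $N$, the semicircle law gives
\[
1-x_N\ge1-w_N\ge\tfrac13s^2\langle u^2\mathbf 1_{|u|\le1}\rangle\ge cs^2 .
\]
This proves (ii) for $|s|\le1$. For $|s|\ge1$ it remains to show that $\Var_\rG(NF)\le CN$ and $|w_N|\le1-c$.

\paragraph{Superposition of two spectra.}
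The points $q_a=\epsilon_a/\sqrt2$ have density proportional to $|\mathcal V(q)|\prod_ae^{-q_a^2/2}$, where $\mathcal V$ is the Vandermonde determinant. Merge two independent copies into $q_1'<q_1<\dots<q_N'<q_N$. Gunson's identity \cite{Gunson,ForresterRains} says that the product of the two Vandermonde determinants, summed over all divisions of these points into two sets of size $N$, equals $2^N\mathcal V(q')\mathcal V(q)$. The merged density is thus proportional to $\mathcal V(q')\mathcal V(q)\prod_ae^{-(q_a^2+q_a'^2)/2}$.

Let $\varphi_j$ be the orthonormal Hermite functions and $\chi(q)=\int_{-\infty}^q\varphi_0$. Integrating each $q_a'$ over $(q_{a-1},q_a)$, with $q_0=-\infty$, shows that the unprimed points have density proportional to
\[
\det\bigl[\varphi_j(q_a)\bigr]\,\det\Bigl[\int_{-\infty}^{q_a}\varphi_j\Bigr],\qquad 0\le j\le N-1 .
\]
Because $\varphi_j'=\sqrt{j/2}\,\varphi_{j-1}-\sqrt{(j+1)/2}\,\varphi_{j+1}$, the primitives span the same space as $\varphi_0,\dots,\varphi_{N-2},\chi$. This is a biorthogonal ensemble \cite{Borodin}. It is determinantal with kernel
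\[
K(q,r)=K_0(q,r)+\varphi_{N-1}(q)\psi(r),\qquad \psi=\frac{\chi-K_0\chi}{h_{N-1}},
\]
where $K_0(q,r)=\sum_{j\le N-2}\varphi_j(q)\varphi_j(r)$ and $h_j=\int\varphi_j\chi$. The primed points have the reflected law.

\paragraph{The rank-one term.}
We have $h_0=\sqrt\pi$. Integration by parts gives $h_1=\sqrt2$ and $h_{j+1}=\sqrt{j/(j+1)}\,h_{j-1}$ for $j\ge1$. Hence $jh_j^4$ is nondecreasing along each parity, and $h_{N-1}\ge cN^{-1/4}$.

For $\varphi$ in the span of $\varphi_0,\dots,\varphi_{N-1}$, the oscillator energy gives $\|q\varphi\|_2^2+\|\varphi'\|_2^2\le2N\|\varphi\|_2^2$. The Cauchy--Schwarz inequality with weight $2N+q^2$ then gives $\|\varphi\|_1\le CN^{1/4}\|\varphi\|_2$. Since $\chi$ is bounded, duality gives $\|K_0\chi\|_2\le CN^{1/4}$. Altogether,
\begin{equation}
\int|\varphi\psi|\le C\sqrt N\,\|\varphi\|_2 .
\label{eq:rankone}
\end{equation}

For a function $\zeta$ with $|\zeta|\le1$, the variance of $\sum_a\zeta(q_a)$ over the unprimed points is at most
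\[
N+\Bigl|\iint\zeta(q)\bar\zeta(r)K(q,r)K(r,q)\,dq\,dr\Bigr| .
\]
The part with two factors $K_0$ is at most $N$. Each mixed part is $O(\sqrt N)$, by \eqref{eq:rankone} applied to $K_0(\zeta\varphi_{N-1})$ or its conjugate. The remaining part is at most $(\int|\varphi_{N-1}\psi|)^2=O(N)$. The same bound holds for the primed points. The two sums together equal the sum of two independent copies of the GOE statistic. Therefore $\Var_\rG(NF)\le CN$ for all $s$.

\paragraph{The mean.}
The intensity of the unprimed points is $K(q,q)$, and the cosine is even. By \eqref{eq:rankone}, uniformly in $s$,
\[
w_N=\int\cos(su)\,\varrho(u)\,du+O(N^{-1/2}),\qquad
\varrho(u)=\frac{\sqrt{2N}}{N-1}K_0\bigl(\sqrt{2N}u,\sqrt{2N}u\bigr).
\]
The inequality $\|\varphi\|_\infty^2\le\|\varphi\|_2\|\varphi'\|_2$ gives $K_0(q,q)\le\sqrt{2N}$, so the probability density $\varrho$ is at most $4$. Its second moment is at most $1$, so $[-2,2]$ carries mass at least $\frac34$. For $|s|\ge1$, the part of $[-2,2]$ where $|\sin su|\le\varepsilon$ has length at most $C\varepsilon$. For a small absolute $\varepsilon$, mass at least $\frac12$ therefore lies where $|\cos su|\le\sqrt{1-\varepsilon^2}$. Thus $|w_N|\le1-c$ for large $N$, which completes the proof.

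\section{The Poissonian pseudospin distribution}
\label{app:llt}

We prove Lemma~\ref{lem:llt}. In the spin language, $x^{|\cA\setminus\cB|}$ is a matrix element of $\mathsf G^{\otimes N}$, where
\[
\mathsf G|0\rangle=|0\rangle+x|1\rangle,\qquad \mathsf G|1\rangle=|0\rangle+|1\rangle .
\]
On each of the $\omega_j$ multiplets of spin $N/2-j$, this operator acts as $(\det\mathsf G)^j\operatorname{Sym}^{N-2j}\mathsf G$. Taking the diagonal element at the weight with $n$ spins up gives
\[
p_j[\ee(x)]=\frac{\omega_j(1-x)^j}{\Omega}\,[u^{n-j}]\,(1+xu)^{N-n-j}(1+u)^{n-j},
\]
where $[u^{n-j}]$ extracts a coefficient.

By \eqref{eq:theta}, $(f-\theta)(1-f-\theta)=f(1-f)x$. Rescale $u$ by $u_0=f/(1-f-\theta)$, and note that
\[
\frac{(1-x)u_0}{(1+xu_0)(1+u_0)}=\frac\theta{1-\theta}.
\]
Up to a factor independent of $j$, the probability $p_j$ therefore equals
\begin{equation}
\frac{N-2j+1}{N-j+1}\,\Bin_{N,\theta}(j)\;\mathbb P(B_j=n-j).
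\label{eq:weights}
\end{equation}
Here $B_j$ is the sum of two independent binomial variables, with parameters $\bigl(N-n-j,\frac{f-\theta}{1-\theta}\bigr)$ and $\bigl(n-j,\frac f{1-\theta}\bigr)$.

Put $r=j-N\theta$. Both $N\theta$ and $n-N\theta$ are of order $n$. The distribution $\Bin_{N,\theta}$ has variance $\nu(1-x)$, and
\[
\mathbb EB_j-(n-j)=\frac{1-2f}{1-\theta}\,r,\qquad
\Var B_j=\frac{\nu x}{(1-\theta)^2}+O(|r|).
\]
We use the local limit theorem for sums of independent Bernoulli variables, which holds uniformly as their variance diverges. For fixed $L$ and $|r|\le L\sqrt n$, it shows that \eqref{eq:weights} is a $j$-independent factor of order $1/n$ times
\[
(1+o(1))\exp\Bigl[-\frac{r^2}{2\nu}\Bigl(\frac1{1-x}+\frac{(1-2f)^2}x\Bigr)\Bigr]=(1+o(1))\,e^{-r^2/(2\sigma^2)} .
\]
The total weight of this window is of order $n^{-1/2}$.

For $|r|\le\varepsilon n$, with $\varepsilon$ small and fixed, we have $\mathbb P(B_j=n-j)\le C/\sqrt n$. Chebyshev's inequality for $\Bin_{N,\theta}$ then bounds the weight outside the window by $CL^{-2}n^{-1/2}+C/n$. Normalizing, and letting $L\to\infty$ after $n\to\infty$, proves the convergence in $L^1$.

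\begin{thebibliography}{99}

\bibitem{MaganWu} J.~M.~Mag\'an and Q.~Wu, \emph{Two types of quantum chaos: testing the limits of the Bohigas--Giannoni--Schmit conjecture}, arXiv:2411.08186.

\bibitem{GuoHuang} X.-K.~Guo and Z.~Huang, \emph{On thermalization in random free fermions}, arXiv:2610.01414; revised as \emph{Single-particle chaos and many-body integrability in random free fermions}.

\bibitem{Magan} J.~M.~Mag\'an, \emph{Random free fermions: an analytical example of eigenstate thermalization}, Phys. Rev. Lett. \textbf{116} (2016), 030401.

\bibitem{Weidenmuller} H.~A.~Weidenm\"uller, \emph{Random-matrix model for thermalization}, J. Phys. A \textbf{57} (2024), 165002.

\bibitem{Gu} A.~Gu, Y.~Quek, S.~Yelin, J.~Eisert and L.~Leone, \emph{Simulating quantum chaos without chaos}, arXiv:2410.18196.

\bibitem{Liao} Y.~Liao, A.~Vikram and V.~Galitski, \emph{Many-body level statistics of single-particle quantum chaos}, Phys. Rev. Lett. \textbf{125} (2020), 250601.

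\bibitem{Winer} M.~Winer, S.-K.~Jian and B.~Swingle, \emph{Exponential ramp in the quadratic Sachdev--Ye--Kitaev model}, Phys. Rev. Lett. \textbf{125} (2020), 250602.

\bibitem{Flynn} M.~O.~Flynn, L.~Vidmar and T.~N.~Ikeda, \emph{Single-particle universality of the many-body spectral form factor}, arXiv:2410.07306.

\bibitem{Han} Y.~Han and J.~Niles-Weed, \emph{Approximate independence of permutation mixtures}, arXiv:2408.09341.

\bibitem{Roos} B.~Roos, \emph{On Bobkov's approximate de Finetti representation via approximation of permanents of complex rectangular matrices}, Proc. Amer. Math. Soc. \textbf{143} (2015), 1785.

\bibitem{BCN} A.~E.~Brouwer, A.~M.~Cohen and A.~Neumaier, \emph{Distance-Regular Graphs}, Springer, 1989.

\bibitem{Sacchi} M.~F.~Sacchi, \emph{Optimal discrimination of quantum operations}, Phys. Rev. A \textbf{71} (2005), 062340.

\bibitem{Braccia} P.~Braccia, N.~L.~Diaz, M.~Larocca, M.~Cerezo and D.~Garc\'ia-Mart\'in, \emph{The commutant of fermionic Gaussian unitaries}, arXiv:2603.19210.

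\bibitem{Meckes} E.~S.~Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}, Cambridge University Press, 2019.

\bibitem{Gunson} J.~Gunson, \emph{Proof of a conjecture by Dyson in the statistical theory of energy levels}, J. Math. Phys. \textbf{3} (1962), 752.

\bibitem{ForresterRains} P.~J.~Forrester and E.~M.~Rains, \emph{Interrelationships between orthogonal, unitary and symplectic matrix ensembles}, in Random Matrix Models and Their Applications, MSRI Publ. \textbf{40} (2001), 171.

\bibitem{Borodin} A.~Borodin, \emph{Biorthogonal ensembles}, Nucl. Phys. B \textbf{536} (1999), 704.

\end{thebibliography}

\end{document}
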